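# Provable Separation of the Two Global Contrastive Objectives: Rare Views Decide What Is Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

SogCLR comes with two global contrastive objectives. V1 normalizes every augmented view separately. V2 uses one normalizer per image, and it is the objective for which SogCLR converges without an error floor. We ask whether the two learn the same representation, and show that they can learn opposite ones. Suppose that a view coincides with a view of another image with probability at most $\delta$. When $\delta$ and the temperature $\tau$ are small, minimizers of V1 form no clusters. Minimizers of V2 can shrink each class to a point even if $\delta$ is smaller than every power of $\tau$, and an equally rare blank view makes them collapse the whole dataset. We determine the exact size of this effect. For $\delta=e^{-h/\tau}$, the largest mean cosine that V2 can produce within a constant fraction of the data tends to $(1-2h)_+$. If all images collide equally often, the critical exponent is $1/3$ instead of $1/2$. These bounds need only an embedding dimension polynomial in $1/\tau$, however large the dataset is.

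## 1 Introduction

Contrastive learning pulls two views of one image together and pushes views of different images apart. To remove its dependence on large batches, Yuan et al. [1] introduced a global objective, V1, in which a view is contrasted with all views of all other images. Their algorithm SogCLR stores one scalar per image, so it cannot track the normalizer of each view. They therefore introduced V2, which averages over an image's views before taking the logarithm. SogCLR converges to a stationary point of V2. For V1, their guarantee has an extra error controlled by a consistency parameter $\epsilon$.

This leaves open whether the change of objective affects the learned features. The two objectives agree on every encoder that is invariant to augmentation. However, a small crop may show only a generic patch or a blank region, which other images also produce. An encoder that distinguishes these images cannot be invariant. In V1, such a view affects the loss in proportion to its probability. In V2, it can dominate the normalizer of its image and switch off the repulsion for all the other views of that image.

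Our contributions are as follows.

- We find the worst-case difference between the objectives under the consistency condition of [1]. It vanishes at low temperature only when $\epsilon\le e^{-(1/2-o(1))/\tau}$.
- We prove that small overlap never makes the minimizers of V1 cluster.
- We prove that the minimizers of V2 depend on the overlap through its logarithm. Under a spectral gap condition, one label per class then suffices for classification.
- We determine the critical overlap: $e^{-1/(2\tau)}$ in general and $e^{-1/(3\tau)}$ for equal collision probabilities. For a blank view, we compute the full limiting profile.
- We extend the analysis to near-duplicate views, and show in an example that SogCLR's averaging parameter decides which behavior appears.

## 2 Related Work

**Global contrastive objectives.** Later work improved the algorithms for objectives with one normalizer per example [2, 3, 4]. Yau et al. [5] avoid the error floor by Markov chain sampling. Their restatement of SogCLR's floor contains a factor $e^{4/\tau}$. These results are upper bounds on optimization error. We know of no earlier comparison of the minimizers of V1 and V2.

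**Position of the logarithm.** Different positions of the logarithm give different bounds on mutual information [6], and the logarithm of an exponential moment is known to be sensitive to rare events [7]. Wang and Isola [8] move the logarithm outside all expectations in their uniformity loss, and show that the uniform distribution remains optimal. It is also known that the positive term in the InfoNCE denominator damps the gradient at small batch sizes [9, 10]. Our mechanism is a related damping, which here arises from the augmentations and persists with all negatives present.

**Augmentation overlap.** HaoChen et al. [11] derive linear separability from expansion of the augmentation graph, and we use a spectral gap in the same spirit. Wang et al. [12] derive clustering from overlap under an assumption on alignment. Saunshi et al. [13] show that guarantees which ignore the encoder class become vacuous for nearly disjoint augmentations. For exact minimizers of V2, we derive the required alignment from the objective itself.

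## 3 Comparing the Global Contrastive Objectives

**Notations.** There are $n\ge2$ images and a finite set $\mathcal V$ of views. Let $p_i$ be the law of a view of image $i$, and let $p_{-i}=\frac1{n-1}\sum_{j\ne i}p_j$. We write $\mathbb E_i$ for the uniform average over images. For a uniform $i$, a *positive pair* has law $p_i\times p_i$ and a *negative pair* has law $p_i\times p_{-i}$.

An encoder is any map $f$ from $\mathcal V$ to the unit sphere of $\mathbb R^k$. Put $\beta=1/\tau$ and $K(a,b)=\langle f(a),f(b)\rangle$, and define

$$m_i=\mathbb E_{a\sim p_i}f(a),\qquad g_i(a)=\mathbb E_{b\sim p_{-i}}e^{\beta K(a,b)},\qquad u_i=\mathbb E_{a\sim p_i}g_i(a).$$

The alignment loss $A(f)=1-\mathbb E_i\|m_i\|^2$ is the mean of $1-K$ over positive pairs. Up to additive constants, and with the stabilizing constant set to zero, the objectives of [1] are

$$F_{v1}(f)=A(f)+\tau\,\mathbb E_i\mathbb E_{a\sim p_i}\ln g_i(a),\qquad F_{v2}(f)=A(f)+\tau\,\mathbb E_i\ln u_i .$$

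A minimizer means a global minimizer over all encoders. The *cohesion* of a set $T$ of at least two images is

$$\operatorname{coh}(T)=\|\mu_T\|^2,\qquad \mu_T=\frac1{|T|}\sum_{i\in T}m_i .$$

It is the mean cosine between views of two independent images from $T$. Finally, let $r_n=(2+\ln n)/n$ and $x_+=\max(x,0)$.

### 3.1 The Gap between V1 and V2

Following [1], an encoder is *$\epsilon$-consistent* if, for every $i$,

$$\mathbb E_{a,a'\sim p_i,\ b\sim p_{-i}}\big(K(a,b)-K(a',b)\big)^2\le\epsilon^2 .$$

**Theorem 1.** *Every $\epsilon$-consistent encoder satisfies*

$$0\le F_{v2}-F_{v1}\le\tau\ln\big(1+\beta^2\epsilon^2e^{\beta}/4\big)+\tau+r_n .$$

*For $0<\epsilon\le1$ and $k>n$, there are augmentations and an $\epsilon$-consistent encoder with*

$$F_{v2}-F_{v1}\ge\tau\ln\big(1+\epsilon^2(e^\beta-1)/2\big)-\epsilon .$$

**Remark:** For $\epsilon=e^{-h/\tau}$ with $h>0$, the worst-case gap tends to $(1-2h)_+$ as $\tau\to0$ and $n\to\infty$. The exponential dependence on $1/\tau$ is therefore real. All proofs are in the appendix.

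### 3.2 Minimizers of V1

A view is *shared* if at least two images can produce it, and *private* otherwise. The rest of Section 3 uses the following assumption.

**Assumption 1.** *We have $\tau\le1$ and $k\ge1+\beta^2$. Each image produces a shared view with probability at most $\delta$, where $0<\delta\le1/2$.*

The values $k=128$ and $\tau=0.1$ used in [1] meet the dimension requirement. Put $\Delta=3\delta+3\tau+2r_n$.

**Theorem 2.** *At every minimizer of $F_{v1}$, every set $T$ of $\pi n\ge2$ images has $\operatorname{coh}(T)\le\Delta/\pi$. For every partition into $C\le n/2$ classes of equal size, the mean cohesion is at most*

$$3\delta+\tau\ln(4C)+2C/n .$$

**Remark:** The bound holds whichever images share views. It rules out tight clusters, although it does not rule out linear separability with a small margin.

### 3.3 Minimizers of V2

The *collision probability* of image $i$ is $c_i=\sum_ap_i(a)p_{-i}(a)$. It is at most $\delta^2$. When $c=\min_ic_i$ is positive, define

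$$t=\tau\ln\frac1{\delta c}.$$

**Theorem 3.** *Suppose that $c>0$, and let $f$ minimize $F_{v2}$.*

*(a) If $t\le1$, then $A(f)\le2\delta(t+\tau)$.*

*(b) Let $\ell$ be any labeling of the views, and let $\eta$ be the probability that a positive pair receives two different labels. For a negative pair $(a,b)$ and every $\rho>0$,*

$$\Pr\big[\ell(a)\ne\ell(b),\ K(a,b)\ge1-\rho\big]\le e^{\beta\rho}\big(\beta\eta+2e^{-\beta}/c\big).$$

**Remark:** An encoder that merely memorizes the images already has $A=O(\delta)$. Part (a) gains the factor $t+\tau$, which is what forces clustering.

For a class $T$, let $p_T$ be the average of $p_i$ over $i\in T$. We say that $T$ has *relative gap* $\lambda>0$ if, for all $\phi:\mathcal V\to\mathbb R$,

$$\frac1{|T|}\sum_{i\in T}\operatorname{Var}_{p_i}\phi\ \ge\ \lambda\delta\operatorname{Var}_{p_T}\phi .$$

Equivalently, its augmentation graph has spectral gap at least $\lambda\delta$.

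**Corollary 1.** *Suppose that there are $C$ classes of equal size, each with relative gap $\lambda$, and that no view is shared between classes. Let $c>0$ and $t\le1$. Every minimizer of $F_{v2}$ has mean cohesion at least $1-2(t+\tau)/\lambda$. Given one random labeled view per class, the nearest-neighbor classifier has expected error at most*

$$4(t+\tau)/\lambda+2Ce^{-\beta/2}/c .$$

**Example.** Give each class $M$ generic views. With probability $\delta$, an image produces a uniformly chosen generic view of its class. Otherwise it produces a private view. Then $\lambda=1$ is valid and $t\le\tau\ln(2MC/\delta^3)$.

Let $\delta\to0$, $\tau\ln(MC/\delta)\to0$ and $n/C\to\infty$. For instance, take $\delta=e^{-1/\sqrt\tau}$ with $M$ and $C$ fixed. **The mean cohesion tends to $0$ under V1 and to $1$ under V2**, and the error in Corollary 1 tends to $0$.

### 3.4 The Critical Overlap for V2

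**Theorem 4.** *Write $\delta=e^{-\beta h}$, and consider any minimizer of $F_{v2}$.*

*(a) Every set $T$ of $\pi n\ge2$ images has $\operatorname{coh}(T)\le(1-2h)_++\Delta/\pi$.*

*(b) The bound in (a) is attained. Fix $h\in(0,1/2)$, let $n\ge\beta^2$ be even, and let $k\ge1+\beta^3$. Suppose that the images of a set $T$ of size $n/2$ each produce one common view with probability $\delta$, and that all other views are private. Then $\operatorname{coh}(T)\to1-2h$ as $\tau\to0$.*

*(c) Suppose that $c_i=c>0$ for all $i$. For every partition into $C\le n/2$ classes of equal size, the mean cohesion is at most*

$$(1-t)_++6\delta+\tau\ln(32C\beta)+2C/n .$$

Since $c\le\delta^2$, we have $t\ge3h$. So with equal collision probabilities, clusters disappear for $h\ge1/3$.

This exponent is also sharp. In the *blank model*, every image produces one common blank view with probability $\delta$ and a private view otherwise. Let $x(f)$ be the mean cosine between a private view and the blank view.

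**Corollary 2.** *In the blank model, fix $h>0$, set $\delta=e^{-\beta h}$, and let $\tau\to0$ and $n\to\infty$. Minimizers of $F_{v1}$ satisfy $x(f)\to0$. Minimizers of $F_{v2}$ satisfy*

$$x(f)\to x_*(h)=\begin{cases}1-2h,&h\le1/4,\\ \sqrt{1-3h},&1/4\le h\le1/3,\\ 0,&h\ge1/3.\end{cases}$$

**Remark:** The cohesion of the whole dataset is then at least $x_*(h)^2-o(1)$. Thus V2 amplifies uninformative overlap as readily as informative overlap.

The same proof works if we minimize only over encoders that are constant on each image's private views. All these encoders are $\sqrt{8\delta}$-consistent. The minimizers can therefore differ even when the condition of [1] holds throughout the encoder class with an exponentially small $\epsilon$. This is compatible with the theorems of [1], whose constants depend on $\tau$.

## 4 Extensions

**Near-duplicate views.** Exact collisions are not essential. Partition the views into *generic cells* and one *own cell* per image. Only image $i$ produces views in its own cell, and it does so with probability at least $1-\delta$. Redefine $c_i$ as the probability that a negative pair for image $i$ lies within one cell. Let $\mathcal F_\zeta$ be the encoders that map every generic cell to a set of diameter at most $\zeta$.

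**Proposition 1.** *Let $\tau\le1$ and $k\ge1+\beta^2$. Theorem 2 holds for minimizers over $\mathcal F_\zeta$. If $c>0$ and $t+5\zeta\le1$, every minimizer of $F_{v2}$ over $\mathcal F_\zeta$ has $A(f)\le2\delta(t+\tau+5\zeta)$.*

**The limiting geometry.** Fix $n$ and $k$. Suppose that image $i$ produces a single private view, also called $i$, with probability $1-\delta$. Otherwise it draws a shared view from a fixed law $q_i$. Let $\delta=e^{-\beta h}$ with $h>0$ fixed.

**Proposition 2.** *Suppose that the following problem over encoders is feasible:*

$$\max\ \sum_{i,a}q_i(a)K(i,a)\quad\text{subject to}\quad K(i,j)\le1-3h,\quad K(i,a)\le1-2h,\quad K(a,b)\le1-h .$$

*Here $i\ne j$ range over private views and $a\ne b$ over shared views. As $\tau\to0$, every limit point of minimizers of $F_{v2}$ solves this problem.*

In this limit, the repulsion in V2 enforces minimum distances, and the attraction packs the views as tightly as those distances allow.

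**The averaging parameter.** In the blank model, take orthonormal vectors $e,e_1,\dots,e_n$. For $x\in[0,1]$, let $f_x$ send the blank view to $e$ and the private views of image $i$ to $xe+\sqrt{1-x^2}\,e_i$.

At a fixed $x$, successive visits to an image give SogCLR independent estimates $X_1,X_2,\dots$ of $u_i$, listed from the most recent. Each averages $e^{\beta K}$ over two views of the image and the negatives in its batch. The stationary moving average is $U=\sum_{j\ge1}\gamma(1-\gamma)^{j-1}X_j$. If it is read before its update, $X_{j+1}$ replaces $X_j$. In either case, the mean gradient estimate is

$$\Gamma(x)=-2\delta(1-\delta)+\tau\,\mathbb E\big[X_1'(x)/U\big].$$

**Proposition 3.** *Let $\tau\le1$ and $12\beta\delta\le\gamma\le1$. For every batch size, $\Gamma(x)>0$ whenever $x>16\beta\delta$.*

**Remark:** As $\gamma\to0$, we have $U\to u_i$ in mean square, so $\Gamma$ tends to the derivative of $F_{v2}(f_x)$. The convergence theory of [1] takes this limit, while its experiments use $\gamma\ge0.6$. Within this family, and for exponentially small $\delta$, a constant $\gamma$ keeps every equilibrium near the V1 solution.

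## 5 Numerical Illustration

The family $f_x$ shows the size of the effect at ordinary temperatures. For example,

$$F_{v2}(f_x)=2\delta(1-\delta)(1-x)+\tau\ln\big(\delta^2e^\beta+2\delta(1-\delta)e^{\beta x}+(1-\delta)^2e^{\beta x^2}\big).$$

The table gives the approximate minimizing $x$ for $\delta=0.05$. These values solve scalar equations and do not come from training a network.

| Objective | $\tau=0.1$ | $\tau=0.07$ | $\tau=0.05$ |
|---|---|---|---|
| V1 | 0.02 | 0.02 | 0.02 |
| V2 | 0.36 | 0.57 | 0.70 |

## 6 Conclusion

Using one normalizer per image changes what a global contrastive objective learns. V1 is insensitive to small overlap, while V2 responds to overlap that is exponentially small in $1/\tau$. This can recover classes or cause collapse, depending on which images overlap. Our theorems on learned features concern exact minimizers over unrestricted encoders. How much of the effect appears in finite training of neural networks remains open.

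## Appendix

### A Notations in the Proofs

The private views of each image form one *cell*, and each shared view is a cell by itself. A positive pair meets two cells with probability at most $2\delta$. A negative pair lies in one cell exactly when its two views are identical. Hence, for every encoder,

$$u_i=c_ie^\beta+R_i,\tag{1}$$

where $R_i\ge0$ is the contribution of pairs in different cells.

Fix a unit vector $e$, and call $\langle z,e\rangle$ the *height* of $z$. A *test encoder* $f'$ maps each cell to a single point of prescribed height. The components perpendicular to $e$ have independent, uniformly random directions. Primes mark the quantities of a comparison encoder.

**Lemma 1.** *Let $\nu=\beta^2/(2(k-1))$. For two unit vectors with heights $x,y$ and independent uniform perpendicular directions, their inner product $K$ satisfies*

$$\mathbb EK=xy,\qquad \mathbb Ee^{\beta K}\le e^{\beta xy+\nu}.$$

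*Proof.* We have $K=xy+s\xi$, where $|s|\le1$ and $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{k-1}$. The odd moments of $\xi$ vanish, and $\mathbb E\xi^{2j}\le(2j-1)!!/(k-1)^j$. Sum the exponential series. ∎

Under Assumption 1, $\nu\le1/2$ and $e^\nu\le2$. We repeatedly use $\min F\le\mathbb EF(f')$ together with $\mathbb E\ln Z\le\ln\mathbb EZ$.

Define

$$H_i=\mathbb E_{b\sim p_{-i}}e^{\beta\langle m_i,f(b)\rangle},\qquad G_i=\frac1{n-1}\sum_{j\ne i}e^{\beta\langle m_i,m_j\rangle}.$$

The function $z\mapsto\ln\mathbb E_be^{\beta\langle z,f(b)\rangle}$ is convex. Three applications of Jensen's inequality therefore give

$$\ln u_i\ge\mathbb E_{a\sim p_i}\ln g_i(a)\ge\ln H_i\ge\ln G_i .\tag{2}$$

**Lemma 2.** *For any vectors $m_i$ in the unit ball and any set $T$ of size $\pi n\ge2$,*

$$\|\mu_T\|^2\le\frac\tau{|T|}\sum_{i\in T}\ln G_i+\tau\ln\frac2\pi+\frac2{|T|}.\tag{3}$$

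*Moreover,*

$$\tau\,\mathbb E_i(-\ln G_i)_+\le\tau+r_n .\tag{4}$$

*Proof.* Let $r=|T|$. Keep only the terms $j\in T$ in $G_i$ and apply Jensen's inequality. This gives

$$\frac1r\sum_{i\in T}\ln G_i\ge\ln\frac{r-1}{n-1}+\beta\,\frac{r\|\mu_T\|^2-1}{r-1}.$$

The first fraction on the right is at least $\pi/2$, and the second is at least $\|\mu_T\|^2-2/r$. This proves (3).

Next, order the values as $G_{(1)}\le\dots\le G_{(n)}$ and apply the same display to the $r$ smallest. For $r\ge2$,

$$(-\ln G_{(r)})_+\le\ln\frac{n-1}{r-1}+\frac\beta{r-1}.$$

Also $(-\ln G_{(1)})_+\le\beta$. The sum of these bounds is at most $n+\beta(2+\ln n)$, which proves (4). ∎

Since $\pi\ln(2/\pi)\le1$, inequality (3) also gives

$$\pi\operatorname{coh}(T)\le\frac\tau n\sum_{i\in T}\ln G_i+\tau+r_n .\tag{5}$$

### B Proof of Theorem 1

Nonnegativity is part of (2). For each $b$, expand $e^{\beta K(a,b)}$ around the mean $\langle m_i,f(b)\rangle$ of $K(a,b)$. The linear term averages to zero, and the second derivative is at most $\beta^2e^\beta$. Consistency gives $\mathbb E_b\operatorname{Var}_aK(a,b)\le\epsilon^2/2$. Hence

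$$u_i\le H_i+\Lambda,\qquad \Lambda=\beta^2\epsilon^2e^\beta/4 .$$

By (2),

$$\ln u_i-\mathbb E_a\ln g_i(a)\le\ln(1+\Lambda/G_i)\le\ln(1+\Lambda)+(-\ln G_i)_+ .$$

Averaging and using (4) proves the upper bound.

For the lower bound, take the blank model with $\delta=\epsilon/\sqrt2$ and map its cells to orthonormal vectors. The mean square in the consistency condition equals $2\delta^2(1-\delta)\le\epsilon^2$. We have $u_i=1+\delta^2(e^\beta-1)$. Private views have $g_i=1$, so $\tau\mathbb E_a\ln g_i(a)\le\delta\le\epsilon$. ∎

### C Proof of Theorem 2

Use the test encoder with all heights zero. Then $\mathbb EA'\le2\delta$. For a private view $a$, Lemma 1 gives $\mathbb E\ln g_i'(a)\le1/2$. For a shared view, $\ln g_i'(a)\le\beta$. Thus $\min F_{v1}\le3\delta+\tau/2$.

Since $A\ge0$, inequality (2) shows that every minimizer has

$$\tau\,\mathbb E_i\ln G_i\le3\delta+\tau/2 .$$

Averaging (3) over the classes proves the second claim. By (4), removing the terms $i\notin T$ raises the left side by at most $\tau+r_n$. The first claim then follows from (5). ∎

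### D Proofs of Theorem 3 and Corollary 1

**Part (a).** Use the test encoder with all heights $\sqrt{1-t}$. Then $\mathbb EA'\le2\delta t$. Since $e^{-\beta t}=\delta c$,

$$\mathbb Eu_i'\le c_ie^\beta+2e^{\beta(1-t)}\le(1+2\delta)c_ie^\beta .$$

By (1), the minimizer has $u_i\ge c_ie^\beta$. Comparing objective values gives $A(f)\le2\delta t+\tau\ln(1+2\delta)\le 2\delta(t+\tau)$.

**Part (b).** Split $u_i=S_i+Q_i$ into the contributions of pairs with equal labels and with different labels. Then $S_i\ge ce^\beta$.

Construct $f'$ from $f$ by applying an independent Haar orthogonal map to the views of each label. This preserves $S_i$. The inner product of differently labeled views becomes a coordinate of a uniform unit vector in $\mathbb R^k$. Hence $\mathbb EA'\le A+\eta$, and $\mathbb EQ_i'\le2$ by the moment bound in Lemma 1. Minimality gives

$$\mathbb E_i\ln(1+Q_i/S_i)\le\beta\eta+2e^{-\beta}/c .$$

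On the other hand, $\ln(1+Q_i/S_i)\ge Q_i/u_i\ge e^{-\beta}Q_i$. The average of the last expression is $\mathbb E[e^{-\beta(1-K)}\mathbf 1_{\ell(a)\ne\ell(b)}]$ over negative pairs. Markov's inequality finishes the proof. ∎

**Corollary 1.** Apply the gap inequality to each coordinate of $f$, sum over coordinates, and average over classes. If $\bar s$ is the mean cohesion, this gives $A(f)\ge\lambda\delta(1-\bar s)$. Part (a) yields the first claim.

By Markov's inequality, the labeled view of the correct class has cosine at most $1/2$ with the query with probability at most $2(1-\bar s)$. Now apply part (b) with the class labels, $\eta=0$ and $\rho=1/2$. By a union bound, some wrong labeled view has cosine at least $1/2$ with probability at most $2Ce^{-\beta/2}/c$. Outside these two events, the prediction is correct. ∎

**The example.** Fix a class and a function $\phi$. Let $V$ be the variance, across its images, of the mean of $\phi$ on private views. The variance of $\mathbb E_{p_i}\phi$ across images is $(1-\delta)^2V$. The average variance within an image is at least $\delta(1-\delta)V$. The law of total variance gives relative gap $1$. Finally,

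$$c=\frac{\delta^2}{M}\cdot\frac{n/C-1}{n-1}\ge\frac{\delta^2}{2MC}.$$

### E Proof of Theorem 4

**Part (a).** Let $L_i=\ln\max(1,c_ie^\beta)$, so that $\tau L_i\le(1-2h)_+$. The test encoder with heights zero has $\mathbb Eu_i'\le c_ie^\beta+e^{1/2}\le e^{L_i+1}$. Hence a minimizer satisfies

$$\tau\,\mathbb E_i(\ln u_i-L_i)\le2\delta+\tau .$$

By (1) and (2), $\ln u_i-L_i\ge-(-\ln G_i)_+$ for every $i$. Using (4) to remove the terms outside $T$, we obtain

$$\frac\tau n\sum_{i\in T}\ln G_i\le\pi(1-2h)_++2\delta+2\tau+r_n .$$

Now apply (5).

**Part (b).** For $x\ge0$, define the nonincreasing function

$$\psi(x)=\min_{0\le v\le1}\ln\big(e^{\beta v^2}+e^{-\beta xv}\big).$$

For fixed $x>0$ and $\beta\to\infty$,

$$\psi(x)=(1+o(1))\frac{(\ln\beta)^2}{\beta x^2}.\tag{6}$$

Indeed, $v_0=\ln\beta/(\beta x)$ gives a value of at most $\beta v_0^2+1/\beta$. For the lower bound, fix $\theta\in(0,1)$. If $v\ge(1-\theta)v_0$, the value is at least $(1-\theta)^2\beta v_0^2$. Otherwise it is at least $\ln(1+\beta^{\theta-1})$, which is of larger order.

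Let $T^c$ be the complement of $T$, and put $w=(n/2-1)/(n-1)$. For $i\in T$, equation (1) gives $u_i\ge w\delta^2e^\beta$. For $i\in T^c$, split $G_i$ into its sums over $T^c$ and $T$, and apply Jensen's inequality to each. Then average over $i\in T^c$, using the convexity of $(s,s')\mapsto\ln(e^s+e^{s'})$:

$$\frac2n\sum_{i\in T^c}\ln u_i\ge\ln w+\ln\Big(e^{\beta(\|\mu_{T^c}\|^2-4/n)}+e^{-\beta\|\mu_T\|\|\mu_{T^c}\|}\Big).$$

Since $n\ge\beta^2$, every encoder therefore satisfies

$$2\beta F_{v2}\ge\ln(w\delta^2e^\beta/2)+\psi(\|\mu_T\|)-O(1/\beta).\tag{7}$$

Fix $0<x<\sqrt{1-2h}$, and let $v$ attain $\psi(x)$. Use a test encoder with height $x$ for the private cells of $T$, height $-v$ for those of $T^c$, and height $0$ for the shared view. Then $\mathbb EA'\le2\delta$, and Lemma 1 gives

$$\mathbb Eu_i'\le w\delta^2e^\beta+2e^{\beta x^2}\quad(i\in T),\qquad \mathbb Eu_i'\le\frac{e^\nu n}{2(n-1)}\big(e^{\beta v^2}+e^{-\beta xv}+\delta\big)\quad(i\in T^c).$$

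In the first bound, the second term is exponentially smaller than the first. Also $\nu\le1/(2\beta)$. Hence

$$2\beta\min F_{v2}\le\ln(w\delta^2e^\beta/2)+\psi(x)+O(1/\beta).$$

By (7), minimizers satisfy $\psi(\|\mu_T\|)\le\psi(x)+O(1/\beta)$. Monotonicity and (6) force $\liminf\|\mu_T\|\ge x$. Let $x$ increase to $\sqrt{1-2h}$ and combine this with part (a).

**Part (c).** The test encoder with heights zero gives

$$\mathbb E_i\ln(ce^\beta+R_i)\le2\beta\delta+\ln(ce^\beta+2).$$

Let $\bar R=\exp(\mathbb E_i\ln R_i)$. Since $s\mapsto\ln(ce^\beta+e^s)$ is convex, the left side is at least $\ln(ce^\beta+\bar R)$. Using $e^z-1\le ze^z$, we get $\bar R\le e^{2\beta\delta}(2\beta\delta ce^\beta+2)$. Therefore

$$\tau\ln\bar R\le(1-t)_++2\delta+\tau\ln(4\beta).\tag{8}$$

Let $m_i^\circ$ be the mean embedding of image $i$ conditional on a private view. Define $G_i^\circ$ from these vectors in the same way as $G_i$. Jensen's inequality gives $R_i\ge(1-\delta)^2G_i^\circ\ge G_i^\circ/4$.

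Apply (3) to the vectors $m_i^\circ$, average over classes, and use (8). Since $\|m_i-m_i^\circ\|\le2\delta$, returning to the vectors $m_i$ changes each cohesion by at most $4\delta$. This gives the stated bound. ∎

### F Proof of Corollary 2

Let $z$ be the embedding of the blank view. Then $x(f)=\mathbb E_i\langle m_i^\circ,z\rangle$, so

$$x(f)^2\le\operatorname{coh}(\{1,\dots,n\})+4\delta .$$

Theorem 2 now proves the claim for V1.

For V2, we have $c=\delta^2$ and $t=3h$. Theorem 4(c) with $C=1$ gives $x(f)^2\le(1-3h)_++o(1)$, which settles the case $h\ge1/3$.

Let $h<1/3$, so that $x_*=\min(1-2h,\sqrt{1-3h})$. Pairs with a private anchor and a blank negative give $R_i\ge\delta(1-\delta)e^{\beta\langle m_i^\circ,z\rangle}$. By (8), $x(f)\le1-2h+o(1)$. Thus $\limsup x(f)\le x_*$.

For the lower bound, use a test encoder with height $1$ for the blank view and height $x_*$ for the private cells. Then $A'=2\delta(1-\delta)(1-x_*)$, and

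$$\mathbb Eu_i'\le\delta^2e^\beta+2\delta e^{\beta x_*}+2e^{\beta x_*^2}\le(1+4\delta)\delta^2e^\beta .$$

Every encoder has $A(f)\ge2\delta(1-\delta)(1-x(f))$ and $u_i\ge\delta^2e^\beta$. Minimality therefore gives $x(f)\ge x_*-4\tau$. ∎

### G Proofs of Propositions 1–3

**Proposition 1.** The test encoder in Appendix C is constant on cells, so it belongs to $\mathcal F_\zeta$. That proof applies with own cells in place of private views.

Now let $f$ minimize $F_{v2}$ over $\mathcal F_\zeta$. Let $S_i$ be the contribution to $u_i$ of pairs within one cell. Then $S_i\ge ce^{\beta(1-\zeta^2/2)}$. Put $y=\sqrt{1-t-\zeta^2/2}$, which is at least $2\zeta$ because $t+5\zeta\le1$.

Construct $f'$ in three steps:

1. Map each own cell to a point of height $y-\zeta$.
2. Rotate each generic cell rigidly so that one of its points has height $y-\zeta$.
3. Apply to each cell an independent Haar orthogonal map that fixes $e$.

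Then $f'\in\mathcal F_\zeta$, each $S_i$ is unchanged, and all heights lie in $[y-2\zeta,y]$. Lemma 1 gives

$$\mathbb Eu_i'\le S_i+2e^{\beta y^2}\le(1+2\delta)S_i .$$

A pair in different cells has $\mathbb E(1-K')\le1-(y-2\zeta)^2\le t+5\zeta$. A pair within a generic cell has $1-K'\le\zeta^2/2$. Hence $\mathbb EA'\le2\delta(t+5\zeta)$. Since $u_i\ge S_i$, comparing objective values proves the claim. ∎

**Proposition 2.** For distinct views $v,v'$, let $\kappa(v,v')$ be the right side of their constraint. Each $c_i$ is a fixed positive multiple of $\delta^2$. A possible negative pair containing $j$ shared views has probability of order $\delta^j$, and $\kappa=1-(3-j)h$. Thus

$$\frac{u_i}{c_ie^\beta}=1+\delta\sum_{v\ne v'}w_i(v,v')\,e^{\beta(K(v,v')-\kappa(v,v'))},$$

where the weights $w_i\ge0$ have finite limits as $\tau\to0$. Every shared view comes from at least two images. So for each pair, at least one of these limits is positive.

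Uniformly in $f$, we also have $A(f)/\delta=J(f)+O(\delta)$, where

$$J(f)=2\,\mathbb E_i\sum_aq_i(a)\big(1-K(i,a)\big).$$

Consider $\Phi=\big(F_{v2}-\tau\mathbb E_i\ln(c_ie^\beta)\big)/\delta$, which has the same minimizers as $F_{v2}$. It is at least $J-O(\delta)$ everywhere, and it tends to $J$ at feasible encoders. If some constraint is violated by at least $\theta>0$, then for a constant $w_0>0$,

$$\Phi\ge\frac\tau{n\delta}\ln\big(1+w_0\delta e^{\beta\theta}\big)\to\infty .$$

Every limit point of minimizers is therefore feasible and minimizes $J$ among feasible encoders. ∎

**Proposition 3.** Let $L=\lceil\beta/\gamma\rceil+1\le3\beta/\gamma$. We have $1\le X_j\le e^\beta$. Under either convention for $U$, the total weight beyond index $L$ is at most $(1-\gamma)^{L-1}\le e^{-\beta}$. Hence

$$U\le\gamma\sum_{j\le L}X_j+1\le(\gamma+1/L)\sum_{j\le L}X_j .$$

Let $\mathcal E$ be the event that both anchor views are private in each of these $L$ visits. Then $\Pr(\mathcal E)\ge1-2\delta L\ge1/2$. Given $\mathcal E$, the variables $X_1,\dots,X_L$ are exchangeable, so

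$$\mathbb E[X_1/U\mid\mathcal E]\ge\frac1{\gamma L+1}\ge\frac1{4\beta}.$$

Every similarity in $X_1$ equals $x^2$, $x$ or $1$, so the derivative $X_1'$ is nonnegative. On $\mathcal E$ only $x^2$ and $x$ occur, which gives $\tau X_1'\ge xX_1$. Therefore $\Gamma(x)\ge-2\delta+x/(8\beta)$, and this is positive for $x>16\beta\delta$. ∎
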